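# Proofs of Ownership without Assumptions, and against White-Box Thieves

Claude

*Autonomous unpublished manuscript*

## Abstract

A proof of ownership lets the creator of a model convince a judge that a suspect model derives from hers, even after a thief has tampered with it. Canetti, Goldwasser and Zamir related such proofs to self-correction. Assuming correlation intractable hashing, they showed that a black-box thief who defeats their scheme for binary classifiers with error $\varepsilon<1/3$ yields a corrector with error about $3\varepsilon$. They left the white-box setting open.

We remove both the assumption and the loss. Our black-box scheme is unconditional and statistically sound, and a thief with error $\varepsilon$ yields a corrector with error $\varepsilon+1/\mathrm{poly}$. This holds for every $\varepsilon$, every label set and every efficiently computable bounded loss. We then prove a white-box dichotomy from indistinguishability obfuscation and injective one-way functions. Ownership of a classifier can be established by sparse, isolated marks exactly when its value at a point cannot be recovered from programs that compute it everywhere else. Finally, we characterize black-box ownership for evasive marks that are not isolated, and show that they can be strictly more powerful.

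## 1 Introduction

Suppose that the creator of a valuable model meets a service that she believes runs a stolen copy. The thief may have altered the copy, and no registry recorded the original. Can she prove that the model is hers?

Canetti, Goldwasser and Zamir [CGZ26] cast this question as a game. Using public parameters, an *owner* changes a model $M$ into an almost identical model $M'$ and keeps a witness. A *thief* uses $M'$ to build a model $M''$. A *judge* receives the witness and queries $M''$. The judge should accept every useful $M''$, and no claimant should be able to make the judge accept an independently created model.

The obstacle to ownership is self-correction. A thief who can recompute $M(x)$ from other values of the model need not read a mark planted at $x$. The main result of [CGZ26] is a converse: a thief who defeats their scheme yields such a corrector. The converse uses correlation intractable hash functions and triples the thief's error. It says nothing about a thief who sees the code of $M'$. So two questions remain. *Where exactly is the boundary of ownership? Is there a comparable boundary when the code is stolen?*

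We answer both for *isolated* marks. These are marks for which knowing one query of the judge does not help in finding a marked point elsewhere. The marks of [CGZ26] are of this kind.

1. **An exact and unconditional black-box dichotomy.** The error that a thief must incur equals, up to an arbitrarily small inverse polynomial, the least error with which $M(x)$ can be predicted without querying $x$. The result needs no cryptography, and soundness holds against unbounded claimants. It covers arbitrary label sets, efficiently computable bounded losses, and samplable input distributions with no heavy points.

2. **A white-box dichotomy.** Assume indistinguishability obfuscation and injective one-way functions. For classifiers with polynomially many labels on uniform inputs, and for polynomially many marks, the same statement holds against thieves who hold the code. The predictor now receives an arbitrary program that agrees with $M$ away from $x$.

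Isolation is a real restriction. We exhibit a class on which every isolated scheme, including that of [CGZ26], can be removed almost for free, while a scheme with negligibly small changes withstands any constant error below $1/2$. We therefore prove a third dichotomy, also unconditional, that covers all evasive black-box schemes.

### 1.1 Our techniques

The owner runs a controlled experiment. A short witness specifies $n$ pairs of inputs. The $i$-th public bit selects one input of the $i$-th pair, and the owner erases the model's answer there. The other input is a control. The judge compares the suspect's loss on erased inputs with its loss on controls.

For an independent model, this difference is a sum with random signs. We take $n$ much larger than the witness length, so a union bound excludes all witnesses at once. This replaces correlation intractability. A black-box thief sees only one input at a time, so limited independence can replace the pseudorandom generator. To escape detection, the thief must do as well on erased inputs as on controls. That gives a corrector with the thief's own error.

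In the white-box setting the thief's output may depend on all the marks jointly. The corrector therefore hides its challenge among erasures of its own, obfuscates the result, and runs the thief. It keeps the answer if the thief does well on the other erasures. In the opposite direction, the thief erases each query from the stolen program and obfuscates it before calling the corrector.

### 1.2 Connection to Previous Works

**Ownership of models.** The game and the link to self-correction [BLR93] are due to [CGZ26], whose Theorems 3.2 and 3.3 and Corollary 3.4 we strengthen. Marking by trigger inputs goes back to Adi et al. [ABC+18]. Goldwasser et al. [GSVV25] remove backdoors by random self-reduction. Głuch et al. [GTNP24] relate watermarks to defenses and transferable attacks under resource bounds. Karim et al. [KFMO26] verify registered watermarks in zero knowledge, and inherit resistance to removal from the underlying mark.

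**Watermarking of programs.** Barak et al. [BGI+01] showed that obfuscation rules out watermarks that preserve functionality exactly. Cohen et al. [CHN+16] watermarked puncturable pseudorandom functions using obfuscation, and Kim and Wu [KW17] watermarked pseudorandom functions from lattices. Puncturing and then obfuscating is the idea behind [CHN+16]. Our white-box theorem shows, for general classifiers, that a form of puncturability is both sufficient and necessary for sparse isolated marks.

**Borrowed tools.** Computing $M(x)$ without querying $x$ is known as autoreducibility or coherence [Tra70, Yao90]. Our soundness proof is a counting argument in the style of Naor's commitment [Nao91], and our moment bound is that of Bellare and Rompel [BR94]. The white-box corrector adapts hardness amplification for puzzles [CHS05], with the soft acceptance rule of Impagliazzo, Jaiswal and Kabanets [IJK09] and a conditioning lemma of Raz [Raz98]. Re-obfuscation is used as in [GR07]. Lemma 5.3 is a version of the binary search of Boyle, Chung and Pass [BCP14].

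**Organization.** Section 2 gives definitions and Section 3 states the results. Sections 4 and 5 treat black-box and white-box thieves. Section 6 lists what remains open.

## 2 Proofs of Ownership and Correctors

The security parameter is $\lambda$, and quantitative claims are for all sufficiently large $\lambda$. *Efficient* means computable by randomized circuits of polynomial size. Cryptographic assumptions are made against such circuits. Consequently, negligible bounds are uniform over fixed choices of models and inputs of bounded polynomial size.

A *task* consists of three objects.

- A distribution $\mu$ on *models*. These are circuits $M:X\to Y$ described by $s=\mathrm{poly}(\lambda)$ bits, where $X=\{0,1\}^d$ and labels in $Y$ are strings of polynomial length.
- An efficiently samplable distribution $D$ on $X$ for which $\max_x D(x)$ is negligible.
- An efficiently computable loss $\ell:X\times Y\times Y\to[0,1]$.

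We write
$$\ell_M(x,y)=\ell(x,M(x),y),\qquad \mathrm{err}_M(F)=\mathbb E_{x\sim D}\,\ell_M(x,F(x)).$$
The main setting of [CGZ26] has binary labels, uniform $D$ and the zero-one loss. Fix a label $y_0$. For $S\subseteq X$, the circuit $M[S]$ outputs $y_0$ on $S$ and agrees with $M$ elsewhere. We say that $S$ is *erased*, and write $M[x]$ for $M[\{x\}]$.

### 2.1 Proofs of ownership

**Definition 2.1 (Scheme).** A *proof of ownership*, or *scheme*, consists of efficient algorithms $(\mathcal G,\mathcal W,\mathcal T)$. Setup samples $p\leftarrow\mathcal G(1^\lambda)$. Marking samples $(M',w)\leftarrow\mathcal W(p,M)$. The judge $\mathcal T^F(p,w)$ queries a suspect function $F$ and accepts or rejects.

**Definition 2.2 (Soundness).** A scheme is *sound* if, for every polynomial-size circuit $F$ and every efficient $\mathcal A$, the probability that $\mathcal T^F(p,\mathcal A(p))$ accepts is negligible. It is *statistically sound* if the judge is deterministic and, for every function $F$,
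$$\Pr_p[\exists w:\ \mathcal T^F(p,w)\text{ accepts}]\le 2^{-\lambda}.$$

We do not restrict $F$ to the model class. The proof of Theorem 3.1 in [CGZ26] also uses soundness in this form.

**Definition 2.3 (Unremovability).** A *black-box thief* $\mathcal R^{M'}(p)$ outputs a deterministic oracle circuit $K$, and the suspect is $M''=K^{M'}$. A *white-box thief* $\mathcal R(p,M')$ receives the circuit $M'$ and outputs a circuit $M''$. Let
$$\mathrm{win}_\varepsilon(\mathcal R,M)=\Pr[\mathcal T^{M''}(p,w)\text{ rejects and }\mathrm{err}_M(M'')\le\varepsilon].$$
A scheme is *$\varepsilon$-unremovable* if $\mathbb E_{M\sim\mu}\mathrm{win}_\varepsilon(\mathcal R,M)$ is negligible for every efficient thief of the relevant kind.

Acceptance of $M'$ itself is not a separate requirement, since the thief may output $M'$.

**Definition 2.4 (Marks).** A *mark* is a point $x$ with $M'(x)\ne M(x)$.

- A scheme is *evasive* if $\max_{M,x}\Pr[x\text{ is a mark}]$ is negligible.
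- It is *sparse* if the number of marks is always bounded by a fixed polynomial.
- It is *isolated* if the following holds for every model $M$, polynomial-size circuit $F$, index $j\ge0$ and efficient $\mathcal A$. Let $z_j$ be the $j$-th query of $\mathcal T^F(p,w)$, with $z_j=\bot$ if $j=0$ or there is no such query. Given $(M,p,z_j)$ and the thief's access to $M'$, the algorithm $\mathcal A$ outputs a mark other than $z_j$ with negligible probability.

Taking $j=0$ shows that isolated schemes are evasive. Evasive schemes preserve quality, because their marks have negligible expected mass under $D$.

The formal definition of evasive difference in [CGZ26] gives the adversary a hint that is fixed before $M'$ is drawn. By a union bound over the adversary's queries, that condition is equivalent to evasiveness as defined here. Isolation formalizes their intended stronger condition, in which the hint may itself be a mark.

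### 2.2 Correctors

**Definition 2.5 (Blind corrector).** A *blind corrector* is a deterministic polynomial-size oracle circuit $C$ that never queries $x$ on input $x$. Its error on $M$ is $\mathrm{err}_M(C^M)$.

This is the object constructed in Lemmas 4.3 and 4.4 of [CGZ26], where it is called a correctable canonicalization. The canonical function is $C^M$. We have $C^{M'}(x)=C^M(x)$ whenever the queries of $C^M(x)$ miss the marks, even if $x$ is a mark.

**Definition 2.6 (Code corrector).** Let $t\ge s$ be a polynomial and let $P$ be an efficient algorithm with outputs in $Y$. Its error as a *code corrector* is
$$\mathrm{cerr}_{M,t}(P)=\mathbb E_{x\sim D}\ \max_B\ \mathbb E\,\ell_M(x,P(B,x)).$$
The maximum is over circuits $B$ of size at most $t$ that agree with $M$ on $X\setminus\{x\}$. The inner expectation is over the coins of $P$.

The last notion serves to treat marks that are not isolated.

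**Definition 2.7 (Probe).** A *probe* is an efficient map from a model $M$ and random bits to a pair $(\Delta,\tau)$. The *patch* $\Delta$ is a circuit computing a partial function from $X$ to $Y$. The *test* $\tau$ is a deterministic oracle circuit with output in $[0,1]$. We require that
$$\kappa=\max_{M,x}\Pr[x\in\mathrm{dom}\,\Delta]$$
be negligible. Let $M[\Delta]$ be $M$ overwritten by $\Delta$. For an oracle circuit $C$, put
$$\mathrm{gap}_M(C)=\mathbb E\big[\tau(C^{M[\Delta]})-\tau(C^M)\big].$$

## 3 Result Statements: Ownership vs. Correction

Throughout, $\gamma,\eta\in(0,1]$ are inverse polynomials and $\varepsilon\in[0,1]$. We start with the direction from correctors to thieves. It follows the argument of [CGZ26, Theorem 3.1], with the role of isolation made explicit.

**Theorem 3.1.** *Fix a sound scheme that is isolated in the black-box sense, and a blind corrector $C$. The thief that outputs $C$ has $\mathrm{win}_{\varepsilon+\gamma}\ge1-\mathrm{negl}(\lambda)$ on every $M$ with $\mathrm{err}_M(C^M)\le\varepsilon$.*

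*Proof.* The circuit $F=C^M$ does not depend on $p$. Soundness, applied to the claimant who runs $\mathcal W(p,M)$, shows that $\mathcal T^F(p,w)$ accepts with negligible probability.

Let $z_j$ be a query of this execution. Apply isolation to the algorithm that outputs a random query of $C^M(z_j)$, which is never $z_j$. It follows that, with overwhelming probability, no query of $C^M(z_j)$ is a mark, and so $C^{M'}(z_j)=F(z_j)$. By a union bound over $j$, the judge also rejects $C^{M'}$ with overwhelming probability.

For each fixed $x$, evasiveness makes $\Pr[C^{M'}(x)\ne F(x)]$ negligible. Markov's inequality gives $\mathrm{err}_M(C^{M'})\le\varepsilon+\gamma$ with overwhelming probability. ∎

Our first main result is a matching converse.

**Theorem 3.2 (Unconditional ownership).** *For every task and every $\gamma$, there is a statistically sound, sparse, black-box isolated scheme, with uniformly random public parameters, that has the following property. For every efficient black-box thief $\mathcal R$ and every $\eta$, there is a blind corrector $C$ such that, for all $M$ and $\varepsilon$,*
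$$\mathrm{win}_\varepsilon(\mathcal R,M)\ge\eta\quad\Longrightarrow\quad\mathrm{err}_M(C^M)\le\varepsilon+\gamma .$$
*For binary labels and the zero-one loss, the witness is independent of $M$.*

For comparison, Theorem 3.3 of [CGZ26] assumes correlation intractability and $\varepsilon<1/3$, and gives error $3\varepsilon+1/\mathrm{poly}(\lambda)$. That is no better than guessing once $\varepsilon\ge1/6$. Their extension to a constant number of labels loses a further factor of $\lceil\log_2|Y|\rceil$.

**Theorem 3.3 (White-box ownership).** *Assume indistinguishability obfuscation and injective one-way functions. Let $D$ be uniform, $d\ge\lambda$ and $|Y|\le\mathrm{poly}(\lambda)$. Fix $\gamma$.*

*(a) For every polynomial $t\ge s$ there is a statistically sound, sparse, white-box isolated scheme with the following property. For every efficient white-box thief $\mathcal R$ and all $\varepsilon,\eta$, there is an efficient $P$ such that $\mathrm{cerr}_{M,t}(P)\le\varepsilon+\gamma$ whenever $\mathrm{win}_\varepsilon(\mathcal R,M)\ge\eta$.*

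*(b) For every sound, sparse, white-box isolated scheme there is a polynomial $t\ge s$ with the following property. Every efficient $P$ yields an efficient white-box thief with $\mathrm{win}_{\varepsilon+\gamma}\ge1-\mathrm{negl}(\lambda)$ on every $M$ with $\mathrm{cerr}_{M,t}(P)\le\varepsilon$.*

Say that a family of schemes *protects the task beyond $\varepsilon$* if it contains a sound scheme that is $(\varepsilon+\gamma)$-unremovable for some $\gamma$.

**Corollary 3.4 (Dichotomies).**

1. *Against black-box thieves, isolated schemes protect a task beyond $\varepsilon$ if and only if, for some $\gamma$, no blind corrector has error at most $\varepsilon+\gamma$ on a non-negligible fraction of models.*
2. *Under the hypotheses of Theorem 3.3, sparse isolated schemes protect a task beyond $\varepsilon$ against white-box thieves if and only if, for some $\gamma$ and $t$, no efficient $P$ has $\mathrm{cerr}_{M,t}(P)\le\varepsilon+\gamma$ on a non-negligible fraction of models.*

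*Proof.* A thief with non-negligible average success has, for some $\eta$ and infinitely many $\lambda$, success at least $\eta$ on an $\eta$ fraction of models. In each direction, apply the corresponding theorem at error $\varepsilon+\gamma/2$ with slack $\gamma/2$. ∎

**Beyond isolated marks.** Call a task *$\varepsilon$-canonicalizable* if, for every probe and every $\gamma$, some polynomial-size oracle circuit $C$ satisfies
$$\mathrm{err}_M(C^M)\le\varepsilon+\gamma\quad\text{and}\quad|\mathrm{gap}_M(C)|\le\gamma$$
on a non-negligible fraction of models. In words, $C$ computes a good approximation of $M$ in which the probe cannot detect its own patch.

**Theorem 3.5.** *Against black-box thieves, evasive schemes protect a task beyond $\varepsilon$ if and only if the task is not $\varepsilon$-canonicalizable. The protecting scheme can be taken to be statistically sound.*

**Proposition 3.6.** *If one-way functions exist, there is a binary task with a blind corrector of error zero that nevertheless has a sound, evasive scheme that is $\varepsilon$-unremovable against black-box thieves, for each constant $\varepsilon<1/2$.*

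By Theorem 3.1, every sound isolated scheme fails on this task. The universal optimality asserted in [CGZ26, Section 3] should thus be read as optimality among isolated schemes.

## 4 The Unconditional Proof of Ownership

### 4.1 High-Level Overview

We give one construction for an arbitrary probe. It draws $2n$ samples from the probe and applies the $n$ patches selected by the public string. The judge's score is close to zero on independent models. On a stolen model, it is close to the gap of the thief's circuit. A successful thief therefore has both small error and small gap. For the probe that erases one random input, error plus gap is exactly the error of a blind corrector.

### 4.2 The Construction

Fix a probe that uses $r\ge\lambda$ random bits and whose tests make at most $Q\ge1$ queries. Fix an inverse polynomial $\theta\le1$, and set
$$L=s+4\lambda r,\qquad n=\lceil4L/\theta^2\rceil .$$
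Identify the pairs $(i,b)\in[n]\times\{0,1\}$ with distinct elements of $\mathbb F_{2^r}$.

**The setup algorithm $\mathcal G$.** Output a uniform $p\in\{0,1\}^n$.

**The marking algorithm $\mathcal W$.**

1. Choose a uniform polynomial $h$ of degree less than $4\lambda$ over $\mathbb F_{2^r}$. Its values are $4\lambda$-wise independent.
2. Let $(\Delta_{i,b},\tau_{i,b})$ be the output of the probe on $M$ with random bits $h(i,b)$.
3. Obtain $M'$ by applying $\Delta_{1,p_1},\dots,\Delta_{n,p_n}$ to $M$ in order. Output $M'$ and the $L$-bit witness $w=(M,h)$.

**The judge $\mathcal T$.** Reject a malformed witness. Otherwise recompute the tests and evaluate
$$\mathrm{score}(F)=\frac1n\sum_{i=1}^n\big(\tau_{i,p_i}(F)-\tau_{i,1-p_i}(F)\big).$$
Accept if and only if $|\mathrm{score}(F)|\ge\theta$.

**Lemma 4.1.** *The scheme is evasive and statistically sound.*

*Proof.* A fixed point is a mark with probability at most $n\kappa$. For fixed $F$ and $w$, the summands of the score are independent, symmetric functions of the bits of $p$, with values in $[-1,1]$. By Hoeffding's inequality, the judge accepts with probability at most $2e^{-n\theta^2/2}\le2e^{-2L}$. Summing over the $2^L$ witnesses gives at most $2^{-L}\le2^{-\lambda}$. ∎

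**Lemma 4.2.** *Suppose that a thief $\mathcal R$ and its output circuit each make at most $q$ queries. Put*
$$\beta=2^{1-\lambda}+4n^2Qq\kappa .$$
*Fix $M$, $p$ and the coins of $\mathcal R$, and let $K=\mathcal R^M(p)$ be its output on the unmarked oracle. If the thief wins at error $\varepsilon$ with probability greater than $\beta$ over $h$, then*
$$\mathrm{err}_M(K^M)\le\varepsilon+\theta\quad\text{and}\quad|\mathrm{gap}_M(K)|\le2\theta .$$

*Proof.* We show that four statements hold simultaneously, except with probability $\beta$.

*(i) The thief outputs $K$.* The queries of $\mathcal R^M(p)$ are fixed. They meet an applied patch with probability at most $qn\kappa$. If they do not, then $\mathcal R^{M'}(p)=K$.

*(ii) Marking changes the error by at most $\theta$.* For each $x$, we have $\Pr[K^{M'}(x)\ne K^M(x)]\le qn\kappa$. By Markov's inequality, the errors of $K^{M'}$ and $K^M$ differ by more than $\theta$ with probability at most $qn\kappa/\theta\le qn^2\kappa$.

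*(iii) The patches do not interfere.* Define
$$Z_i=\tau_{i,p_i}\big(K^{M[\Delta_{i,p_i}]}\big)-\tau_{i,1-p_i}\big(K^M\big).$$
Each of the $2n$ evaluations in these expressions makes at most $Qq$ queries to its model oracle. The queries are determined by the single value $h(i,b)$ belonging to that evaluation. By pairwise independence, they meet an applied patch with another index with probability at most $Qqn\kappa$. If this happens for no evaluation, then replacing each model oracle by $M'$ changes nothing. Hence $\mathrm{score}(K^{M'})=\frac1n\sum_iZ_i$, except with probability $2n^2Qq\kappa$.

*(iv) The average of the $Z_i$ is within $\theta$ of $\mathrm{gap}_M(K)$.* The $Z_i$ lie in $[-1,1]$, have mean $\mathrm{gap}_M(K)$, and are $2\lambda$-wise independent. Let $S=\sum_i(Z_i-\mathbb EZ_i)$. Its $2\lambda$-th moment is the same as under full independence. Integrating Hoeffding's bound $2e^{-v^2/(2n)}$ gives
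$$\mathbb E S^{2\lambda}\le2(2n)^\lambda\lambda!\le2(2n\lambda)^\lambda .$$
Since $n\theta^2\ge4\lambda$,
$$\Pr[|S|\ge n\theta]\le2\Big(\frac{2\lambda}{n\theta^2}\Big)^\lambda\le2^{1-\lambda}.$$

The failure probabilities sum to at most $\beta$. So there is an $h$ for which (i)–(iv) hold and the thief wins. For this $h$ we have $\mathrm{err}_M(K^{M'})\le\varepsilon$ and $|\mathrm{score}(K^{M'})|<\theta$, and the conclusion follows. ∎

The lemma bounds only the thief's queries. It places no bound on its computation.

### 4.3 Extracting a Corrector

*Proof of Theorem 3.2.* Take $\theta=\gamma/6$. Use the *erasure probe*, which samples $x\sim D$, patches $x\mapsto y_0$, and tests $\tau(F)=\ell_M(x,F(x))$. Here $\kappa=\max_xD(x)$, and there are at most $n$ marks.

The judge queries the sampled points $x_{i,b}$ in a fixed order. To see isolation, give an adversary one point $x_{i,b}$. Run it with oracle $M$, patched at that point if $b=p_i$. Its queries and output are independent of each other sampled point, so they hit another patched point with negligible probability. If they do not, the run is identical to the run with $M'$ and finds no other mark. The case of no hint is the same.

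For an oracle circuit $K$ and a label $y$, let $K_y$ be the blind circuit that, on input $x$, runs $K$ and answers any query to $x$ by $y$. By the definition of the gap,
$$\mathrm{err}_M(K_{y_0}^M)=\mathrm{err}_M(K^M)+\mathrm{gap}_M(K).\tag{1}$$
Suppose that $\mathrm{win}_\varepsilon(\mathcal R,M)\ge\eta$. With probability at least $\eta-\beta\ge\eta/2$ over $p$ and the thief's coins, the hypothesis of Lemma 4.2 holds. By (1), the candidate $K_{y_0}$ then has error at most $\varepsilon+3\theta$.

Consider the following selection procedure with oracle $M$. Run the thief $N=\lceil2(s+2)/\eta\rceil$ times independently, with fresh $p$ each time. Estimate the error of each candidate to within $\theta$, using $O((s+\log N)/\theta^2)$ samples from $D$. Keep the candidate with the least estimate. Except with probability $2^{-s-1}$, its error is at most $\varepsilon+5\theta$.

There are at most $2^s$ models. For each, take the least $\varepsilon$ with $\mathrm{win}_\varepsilon(\mathcal R,M)\ge\eta$. By a union bound, one fixed choice of coins works for all of them.

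On input $x$, the corrector $C$ runs the selection with these coins and evaluates the selected candidate at $x$. Throughout, it answers queries to $x$ by $y_0$. This affects the selection only if $x$ is one of the polynomially many points that the selection queries on oracle $M$. Those points have negligible mass, so $\mathrm{err}_M(C^M)\le\varepsilon+6\theta$.

For binary labels and the zero-one loss, use instead the probe that samples $x\sim D$ and a uniform bit $b$, patches $x\mapsto b$, and tests $\mathbf 1[F(x)=b]$. It does not use $M$, so the witness can be $h$ alone. Let $e(x)$ indicate that $K^M(x)\ne M(x)$. Let $e'(x)$ indicate that $K$ outputs $1-M(x)$ on input $x$ when the oracle is flipped at $x$. The test has mean $1/2$ without the patch, and mean $\mathbb E(1-e+e')/2$ with it. Therefore
$$\tfrac12\big(\mathrm{err}_M(K_0^M)+\mathrm{err}_M(K_1^M)\big)=\tfrac12\mathbb E(e+e')=\mathrm{err}_M(K^M)+\mathrm{gap}_M(K).\tag{2}$$
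Use (2) in place of (1), and include both $K_0$ and $K_1$ among the candidates. ∎

### 4.4 Beyond Isolated Marks

*Proof of Theorem 3.5.* Suppose that a probe and a slack $\gamma$ witness that the task is not $\varepsilon$-canonicalizable. Apply Section 4.2 to this probe with $\theta=\gamma/4$. The scheme is evasive and statistically sound by Lemma 4.1.

Suppose that a thief wins at error $\varepsilon+\theta$ with non-negligible probability. By averaging, fix $p$ and its coins so that this remains true over $M$ and $h$. By Lemma 4.2, for a non-negligible fraction of models, $K=\mathcal R^M(p)$ has error at most $\varepsilon+2\theta$ and absolute gap at most $2\theta$.

Let $C$ first run $\mathcal R(p)$ on its oracle and then evaluate the resulting circuit. Then $C^M=K^M$. A random patch affects the first stage with probability at most $q\kappa$. Hence $|\mathrm{gap}_M(C)|\le2\theta+q\kappa\le\gamma$ on these models, a contradiction.

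Conversely, suppose that the task is $\varepsilon$-canonicalizable. Fix a sound evasive scheme and any $\gamma$. Define a probe by running setup and marking. Its patch is $M'$ restricted to the marks, and its test is the acceptance bit of $\mathcal T(p,w)$ with sampled coins. Take the circuit $C$ for this probe and slack $\gamma/2$.

On every model for which $C$ works, soundness shows that the judge accepts $C^M$ with negligible probability. So it accepts $C^{M'}$ with probability at most $\gamma/2+\mathrm{negl}(\lambda)$. Evasiveness and Markov's inequality give $\mathrm{err}_M(C^{M'})\le\varepsilon+\gamma$ with overwhelming probability. The thief that outputs $C$ thus wins with constant probability on a non-negligible fraction of models. ∎

*Proof of Proposition 3.6.* Let $g_k:\{0,1\}^\lambda\to\{0,1\}$ be a pseudorandom function [GGM86, HILL99]. The models are $M_k(v,c)=g_k(v)$ with $c\in\{0,1\}$. Keys and inputs are uniform and the loss is zero-one. Querying $(v,1-c)$ on input $(v,c)$ is a blind corrector of error zero.

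Consider the probe that samples $v,c,b$ uniformly, patches both $(v,0)$ and $(v,1)$ to $b$, and tests $\mathbf 1[F(v,c)=b]$. Given $C$, predict $g_k(v)$ by running $C(v,c)$ with both points overwritten by a random bit. This predictor never queries $g_k(v)$. By the calculation in (2), its error is $\mathrm{err}_{M_k}(C^{M_k})+\mathrm{gap}_{M_k}(C)$.

If the task were $\varepsilon$-canonicalizable, some such predictor would have error at most a constant $\varepsilon'<1/2$ on a non-negligible fraction of keys. Measure its empirical error on $\lambda$ random inputs. For those keys, the result is below $(\varepsilon'+1/2)/2$ with overwhelming probability.

Now use a truly random function. With overwhelming probability, the sampled values of $v$ are distinct and no run queries the value sampled for another run. Up to negligible statistical distance, the $\lambda$ target bits are then uniform and independent of the predictions. So the empirical error is below $(\varepsilon'+1/2)/2$ with negligible probability. This contradicts pseudorandomness, and Theorem 3.5 supplies the scheme. ∎

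## 5 Beyond Black-Box Thieves

We now prove Theorem 3.3. An *indistinguishability obfuscator* is an efficient algorithm $\mathcal O$ that preserves the function computed by a circuit, and whose outputs on equivalent circuits of equal size are computationally indistinguishable. Write $\mathcal O_u(B)$ for the obfuscation of $B$ after padding to size $u$. Let $f$ be an injective one-way function on $\{0,1\}^d$. Pseudorandom generators exist by [HILL99]. We write $\mathrm{TV}$ for total variation distance.

### 5.1 The Construction

Set $\theta=\gamma/13$, $L=s+\lambda$ and $n=\lceil4L/\theta^2\rceil$. Use the scheme of Section 4.2 with the erasure probe, with two changes.

1. The $2n$ points $x_{i,b}$ are the output of a pseudorandom generator on a $\lambda$-bit seed $\sigma$. The witness is $(M,\sigma)$.
2. The released circuit is $M'=\mathcal O_u\big(M[\{x_{1,p_1},\dots,x_{n,p_n}\}]\big)$.

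Here $u$ is a polynomial large enough to hold any circuit of size $t$ with $n$ erasures, even if one erasure is tested through $f$.

**Lemma 5.1.** *The scheme is statistically sound, sparse and white-box isolated.*

*Proof.* The soundness proof of Lemma 4.1 applies unchanged, and there are at most $n$ marks.

Suppose that an adversary with hint $x_{i,b}$, or with no hint, finds another mark with non-negligible probability. This event is efficiently testable from $M$ and the $2n$ points, so it remains non-negligible when the points are uniform. For some fixed index $(j,c)$ other than that of the hint, the event that $p_j=c$ and the adversary outputs $x_{j,c}$ is then non-negligible.

Inside the circuit, replace the test $x=x_{j,c}$ by $f(x)=f(x_{j,c})$. The function is unchanged, so by obfuscation the success probability changes negligibly. The adversary's entire input can now be generated from $f(x_{j,c})$. This inverts $f$. ∎

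**Lemma 5.2.** *For every efficient white-box thief $\mathcal R$ and all $\varepsilon,\eta$, there is an efficient $P$ with $\mathrm{cerr}_{M,t}(P)\le\varepsilon+\gamma$ whenever $\mathrm{win}_\varepsilon(\mathcal R,M)\ge\eta$.*

*Proof.* Fix such an $M$ and put $a=\varepsilon+4\theta$.

*Step 1: the thief does well on erased points.* Consider the following *base experiment*. Choose $p$ and $x_1,\dots,x_n$ uniformly, and let
$$F\leftarrow\mathcal R\big(p,\mathcal O_u(M[\{x_1,\dots,x_n\}])\big),\qquad\ell_i=\ell_M(x_i,F(x_i)),\qquad\Lambda=\frac1n\sum_i\ell_i .$$
We claim that
$$\Pr[\Lambda\le a]\ge\eta/2.\tag{3}$$

In the real game, also measure the suspect's average loss on $n$ fresh uniform points. With probability at least $\eta-\mathrm{negl}(\lambda)$, the judge rejects and this average is at most $\varepsilon+\theta$. The event is efficiently testable, so its probability changes negligibly when the generator's output is replaced by uniform points.

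After this replacement, the controls and the fresh points are independent of the suspect. Their average losses therefore differ by at most $2\theta$ with overwhelming probability. Rejection means that the averages on erased points and on controls differ by less than $\theta$. This proves (3).

*Step 2: the corrector.* Let
$$\varphi(v)=\min\{1,e^{-\lambda(v-a)/\theta}\}.$$
On input $(B,x)$, the corrector performs up to $N=\lceil4\lambda/\eta\rceil$ independent trials, each as follows.

1. Choose $j\in[n]$ uniformly and set $x_j=x$. Choose $p$ and the other $x_i$ uniformly.
2. Run $F\leftarrow\mathcal R\big(p,\mathcal O_u(B[\{x_1,\dots,x_n\}])\big)$.
3. Compute $\Lambda_{-j}=\frac1n\sum_{i\ne j}\ell(x_i,B(x_i),F(x_i))$.
4. With probability $\varphi(\Lambda_{-j})$, computed to $\lambda$ bits, stop and output $F(x)$.

If no trial stops, it outputs $y_0$.

Let $B$ have size at most $t$ and agree with $M$ away from $x$. Since $x$ is erased, the circuit obfuscated in item 2 is equivalent to $M[\{x_1,\dots,x_n\}]$. Also, $B(x_i)=M(x_i)$ for all $i\ne j$, except with probability $n2^{-d}$. By a hybrid over the trials, replacing $B$ by $M$ changes the expected loss negligibly, uniformly in $x$ and $B$. It therefore suffices to bound the expected loss of $P(M,x)$ for uniform $x$.

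*Step 3: conditioning on acceptance.* Add an independent uniform $j\in[n]$ to the base experiment. Let $\nu$ be its law reweighted by $\varphi(\Lambda)$, and let $\nu'$ be its law reweighted by $\varphi(\Lambda_{-j})$. Call the normalizing constants $Z$ and $Z'$. By (3), $Z\ge\eta/2$.

Since $0\le\Lambda-\Lambda_{-j}\le1/n$ and $n\ge\lambda/\theta^2$,
$$\varphi(\Lambda)\le\varphi(\Lambda_{-j})\le e^\theta\varphi(\Lambda).$$
Hence $Z\le Z'\le e^\theta Z$ and $\nu'\ge e^{-\theta}\nu$ pointwise. In particular, $\mathrm{TV}(\nu,\nu')\le\theta$.

Under $\nu$, the index $j$ is still uniform and independent of everything else. Moreover, $\nu(\Lambda>a+\theta)\le e^{-\lambda}/Z$. Thus
$$\mathbb E_\nu\,\ell_j=\mathbb E_\nu\,\Lambda\le a+\theta+\mathrm{negl}(\lambda).$$

The density of $\nu$ with respect to the base law is at most $1/Z$. So the law of $(x_1,\dots,x_n)$ under $\nu$ has relative entropy at most $\ln(2/\eta)\le\lambda$ from uniform. By superadditivity over coordinates and convexity, the law of $x_j$ has relative entropy at most $\lambda/n\le\theta^2$ from uniform. By Pinsker's inequality, it is within distance $\theta$ of uniform.

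Passing to $\nu'$, and writing $\pi$ for the law of $x_j$ under $\nu'$, we obtain
$$\mathbb E_{\nu'}\,\ell_j\le a+2\theta+\mathrm{negl}(\lambda),\qquad\mathrm{TV}(\pi,D)\le2\theta.\tag{4}$$

*Step 4: the loss.* A trial of $P(M,x)$ is the base experiment conditioned on $x_j=x$. It stops with probability $Z'2^d\pi(x)$. Conditioned on stopping, its law is $\nu'$ conditioned on $x_j=x$. If trials were repeated without limit, (4) would bound the expected loss for uniform $x$ by $a+4\theta+\mathrm{negl}(\lambda)$.

By (4), at most a $4\theta$ fraction of points have $\pi(x)<2^{-d-1}$. At every other point a trial stops with probability at least $\eta/4$, so all $N$ trials fail with probability at most $e^{-\lambda}$. The expected loss is therefore at most
$$a+8\theta+\mathrm{negl}(\lambda)=\varepsilon+12\theta+\mathrm{negl}(\lambda)\le\varepsilon+\gamma .\qquad∎$$

Lemmas 5.1 and 5.2 prove Theorem 3.3(a).

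### 5.2 From Code Correctors to Thieves

Fix a sound, white-box isolated scheme with at most $k=\mathrm{poly}(\lambda)$ marks. Let the polynomial $t_0$ bound the sizes of $M$ and $M'$. Choose $u$ large enough for the circuits $H_v$ below, and let $t\ge s$ bound the size of the outputs of $\mathcal O_u$. These choices do not depend on $P$.

For a circuit $B$ of size at most $t_0$, let $\psi(B,x)$ be the distribution of the label $P(\mathcal O_u(B[x]),x)$.

**Lemma 5.3.** *For every inverse polynomial $\alpha$ there is an efficient algorithm with the following guarantee. Its input is a point $x$ and circuits $B_0,B_1$ of size at most $t_0$ that differ on at most $k$ points. If $\mathrm{TV}(\psi(B_0,x),\psi(B_1,x))\ge\alpha$, then with probability at least $\alpha/(3|Y|^2)$ it outputs a point other than $x$ on which the circuits differ.*

*Proof.* Identify $X$ with $\{0,\dots,2^d-1\}$. For $0\le v\le2^d$, let $H_v(z)$ be $y_0$ if $z=x$. For other $z$, let it be $B_1(z)$ if $z<v$ and $B_0(z)$ if $z\ge v$. The circuits $H_v$ and $H_{v+1}$ are equivalent unless $v\ne x$ and $B_0(v)\ne B_1(v)$. These exceptional points split the indices into at most $k+1$ intervals of equivalent circuits.

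Guess a label $y$, and put $a_v=\Pr[P(\mathcal O_u(H_v),x)=y]$. By obfuscation, any two values $a_v$ in the same interval differ negligibly. Some label has probabilities differing by at least $2\alpha/|Y|$ under $\psi(B_0,x)$ and $\psi(B_1,x)$. So, with probability at least $1/|Y|$ over the guess,
$$|a_0-a_{2^d}|\ge\alpha':=\alpha/|Y| .$$

Fix one representative value $a_v$ from each interval, and let $\omega=\alpha'/(4(k+1))$. Choose a uniform threshold $\xi\in[0,1]$, to $\lambda$ bits. With probability at least $\alpha'/2-\mathrm{negl}(\lambda)$, it lies between $a_0$ and $a_{2^d}$ and is at distance at least $\omega$ from every representative.

In that case every $a_v$ is at distance at least $\omega/2$ from $\xi$, and the side on which it lies is constant on each interval. Polynomially many samples determine the side with overwhelming probability. Binary search finds $v$ for which $a_v$ and $a_{v+1}$ lie on opposite sides. This $v$ is the required point. ∎

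*Proof of Theorem 3.3(b).* Let the judge make at most $Q\ge2$ queries. The thief chooses a $Q$-wise independent function $h$ from $X$ to strings of coins for $\mathcal O_u$ and $P$. It outputs the circuit
$$F'_h(x)=P(\mathcal O_u(M'[x]),x),\quad\text{evaluated with coins }h(x).$$
Define $F_h$ in the same way from $M$. Put $\delta(x)=\mathrm{TV}(\psi(M,x),\psi(M',x))$.

For each $h$, the circuit $F_h$ has polynomial size and does not depend on $p$. By soundness, $\mathcal T^{F_h}(p,w)$ accepts with negligible probability. Let $z_j$ be its $j$-th query, and set $\delta(\bot)=0$.

We claim that $\mathbb E\,\delta(z_j)$ is negligible. Otherwise, for some inverse polynomial $\alpha$ and infinitely many $\lambda$, we have $\delta(z_j)\ge\alpha$ with probability at least $\alpha$. Lemma 5.3, run on $(z_j,M,M')$, then contradicts isolation. The same argument with no hint shows that $\mathbb E\,\delta(x)$ is negligible for an independent uniform $x$.

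By $Q$-wise independence, the oracle $F_h$ answers each new query $z$ of the judge with a fresh sample from $\psi(M,z)$. Likewise, $F'_h$ answers with a fresh sample from $\psi(M',z)$. Couple the two executions query by query. They diverge with probability at most $\sum_{j\le Q}\mathbb E\,\delta(z_j)$, which is negligible. So the judge rejects $F'_h$ with overwhelming probability.

It remains to bound the error. The circuit $\mathcal O_u(M[x])$ has size at most $t$ and agrees with $M$ away from $x$. Hence
$$\mathbb E_h\,\mathrm{err}_M(F'_h)\le\mathrm{cerr}_{M,t}(P)+\mathbb E_x\,\delta(x).$$
By Markov's inequality, this is at most $\varepsilon+\gamma/2$ with overwhelming probability over the marking. For fixed $M'$, the error is an average of $2^d$ pairwise independent variables in $[0,1]$. By Chebyshev's inequality, it exceeds its mean by more than $\gamma/2$ with probability at most $4\cdot2^{-d}/\gamma^2$. Thus $\mathrm{err}_M(F'_h)\le\varepsilon+\gamma$ with overwhelming probability. ∎

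## 6 Discussion and Open Problems

For isolated marks, the error that a thief must incur is the error of predicting one missing value of the model. The black-box and white-box settings differ in whether the predictor receives the remaining values through an oracle or through code. Several questions are left open.

**More general white-box marks.** Theorem 3.3(b) covers sparse isolated schemes, and its proof uses the polynomial bound on the number of labels. We do not have a white-box counterpart of Theorem 3.5.

**Noticeable changes by the owner.** All our schemes are evasive. Lemma 4.2 depends on the thief being unable to find patches at other locations, and we have no characterization for owners who change a noticeable fraction of the outputs.

**Private witnesses.** Outside the binary black-box case, our witness contains $M$, and the public string grows with its description. It would be useful to obtain the same thresholds with a short witness that reveals nothing about the model.

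**Generative models.** Theorem 3.2 allows long outputs and any efficient pointwise measure of their quality. It does not cover notions of similarity that compare entire output distributions.
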